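# The Reach of the Trajectory Manifold in Takens' Embedding

Claude

*Autonomous unpublished manuscript*

## I. Introduction

A time series is often the only record of a system whose state is hidden. The embedding theorem of Takens [1], extended by Sauer et al. [2], explains why this record can suffice: enough delayed measurements typically determine the state. Whether the reconstruction also tolerates noise is a question about geometry.

Specifically, let the states evolve under a map $\phi$ on a $d$-dimensional submanifold $\mathcal A\subset\mathbb R^N$. Yap et al. [3] observed that $M$ delayed linear measurements form a linear image of the trajectory vector
$$\widetilde g_M(x)=\big(x,\phi^{-1}(x),\dots,\phi^{-M+1}(x)\big)\in\mathbb R^{MN}.$$
These vectors fill the *trajectory manifold* $\mathcal A_M=\widetilde g_M(\mathcal A)$. According to [3], a random measurement function embeds $\mathcal A_M$ with conditioning $\delta$, with high probability, when the soft-rank $r$ of the system satisfies
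$$r\gtrsim \delta^{-2}d\,\log\big(r^{1/2}V_M^{1/d}/\tau_M\big).\tag{1}$$
Here $V_M$ and $\tau_M$ are the volume and the reach of $\mathcal A_M$. The fuller treatment in [4] estimates the volume from the dynamics, but leaves the reach as a parameter of its main theorem.

We ask: *for which systems does $\tau_M$ stay away from zero as delays are added, and how fast can it collapse otherwise?* The question matters beyond (1). The reach is exactly the total noise level below which every noisy record of $M$ states has a unique least-squares trajectory.

We know of no earlier answer, but there are related results. Long windows produce multiple minima in variational data assimilation [5], and near-tangencies of invariant manifolds limit noise reduction [6]. Closest in method are Pilyugin and Tikhomirov [7] and Tikhomirov [8], who deduce structural stability from quantitative shadowing. We borrow their use of an inhomogeneous linearized equation together with a criterion of Mañé [9]. Shadowing, however, controls the response to all bounded errors, while the reach controls only a much smaller class.

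In this paper, we show that the reach of a $C^2$-generic surface system stays away from zero exactly when the system is structurally stable. A generic symplectic system, in any dimension, is either Anosov or has reach below $M^{-1/2+\epsilon}$ infinitely often. We also find the fastest possible rate of collapse, and we show that the surface result fails on an open set of five-dimensional systems.

## II. Main Results

Throughout, $\mathcal A$ is a compact, connected $C^\infty$ submanifold without boundary, $d\ge1$, and $f=\phi^{-1}$ is a $C^2$ diffeomorphism. Neighborhoods of maps are taken in the $C^2$ topology. *Generic* means outside a countable union of nowhere dense sets. We write $|\cdot|$ for the length of a vector in $\mathbb R^N$, and $\|\cdot\|$ for the $\ell_2$ norm of a sequence or the norm of an operator. The positive constants $c,C$ never depend on $M$.

**Definition II.1.** The *reach* $\tau_M=\tau_M(f)$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\mathcal A_M$ has a unique nearest point in $\mathcal A_M$. We say that $f$ has *robust reach* if $\tau_M(\psi)\ge c$ for all $M$ and all $\psi$ in some neighborhood of $f$.

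We use *structural stability* in its usual $C^1$ sense, which is equivalent to Axiom A with strong transversality [10]. Anosov maps are examples. Let $B^\pm(x)$ be the space of $u\in T_x\mathcal A$ with $|Df^nu|\to0$ as $n\to\pm\infty$. Mañé's criterion ([9]; see [7, Prop. 4]) says that $f$ is structurally stable if and only if
$$B^+(x)+B^-(x)=T_x\mathcal A\quad\text{for every }x.\tag{2}$$

We also need a first-order description of $\mathcal A_M$. Put $x_n=f^n(x)$ and $A_n=Df(x_n)$. For vectors $w_n\in T_{x_n}\mathcal A$ indexed by a window of $M$ consecutive integers, define
$$(Lw)_n=w_n-A_{n-1}w_{n-1}$$
at every index except the first. The operator $L$ is onto. Its kernel $V$ consists of the *tangent orbits*, and is the tangent space of $\mathcal A_M$. The cost of correcting an error sequence $e$ is the norm
$$\|e\|_*=\min\{\|w\|:Lw=e\},$$
so that $\operatorname{dist}(w,V)=\|Lw\|_*$. The *sensitivity* of $f$ is
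$$\kappa_M(f)=\sup\big\{\|e\|_*:\ x\in\mathcal A,\ v\in V,\ \|v\|=1,\ |e_n|\le|v_n|^2\text{ for all }n\big\}.$$

Finally, let
$$\chi_\pm=\lim_{k\to\infty}\tfrac1k\log\max_x\|Df^{\pm k}(x)\|\ge0$$
be the maximal Lyapunov exponents of $f$ and $f^{-1}$. Put $\gamma(a,b)=ab/(a+b)$, with $\gamma(0,0)=0$. We can now state the results, which are proved in the Appendix.

**Theorem II.1.**

*(a) If $f$ is structurally stable, then $f$ has robust reach, and $c\le\tau_M(f)\le C$ for all $M$.*

*(b) If $d\le2$, then every $f$ with robust reach is structurally stable. Moreover, for generic $f$,*
$$\inf_M\tau_M(f)>0\iff f\text{ is structurally stable}.$$

*(c) Let $\mathcal A$ be symplectic, of any dimension. A generic symplectic $f$ is either Anosov or satisfies $\liminf_M M^\alpha\tau_M(f)=0$ for every $\alpha<1/2$.*

**Theorem II.2.**

*(a) Every $f$ satisfies $\tau_M\ge e^{-\gamma(\chi_+,\chi_-)M-o(M)}$.*

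*(b) Let $d=2$, and let $p,q$ be hyperbolic fixed saddles, possibly equal, such that $W^u(p)$ and $W^s(q)$ have a quadratic tangency. Let $e^{-\lambda_-}$ be the modulus of the stable multiplier of $p$, and $e^{\lambda_+}$ that of the unstable multiplier of $q$. Then $\tau_M\le e^{-\gamma(\lambda_+,\lambda_-)M+o(M)}$.*

The main tool is the following comparison, valid in every dimension.

**Theorem II.3.** *For every $f$ and every neighborhood $\mathcal U$ of $f$, there is $C$ such that, for all $M$,*
$$\frac1{\tau_M(f)}\le C\Big(1+\max_{m\le M}\kappa_m(f)\Big),\tag{3}$$
$$\kappa_M(f)\le C\sup_{\psi\in\mathcal U}\frac1{\tau_M(\psi)}.\tag{4}$$
*The constant in (3) is locally uniform in $f$. If $f$ is symplectic, (4) holds with $\psi$ restricted to symplectic maps.*

Several remarks are in order. First, chaos alone does not degrade the reach. For an Anosov map, $\tau_M$ can be replaced by a constant in (1). In the worst case it adds $\gamma(\chi_+,\chi_-)M+o(M)$ to the logarithm. Section III shows that a system whose only recurrent points are four fixed points can attain this worst case.

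Second, Theorem II.1(b) needs genericity or robustness. The identity map is not structurally stable, yet it has $\tau_M=\sqrt M\,\tau_1$.

Lastly, hyperbolicity is usually deduced from a robust property through Franks' lemma [11] and the closing lemma, which are $C^1$ tools. We use neither. Inequality (4) is a second-order analogue of Franks' lemma: it changes second derivatives along an orbit while keeping the orbit and the first derivatives fixed.

## III. Experiment

We test the limits of these results on one explicit family. Let $\mathcal A=S^1\times S^{d-1}$, embedded in any way. Take the product of two north–south flows that are linear near their poles, with all expansion rates equal to $\lambda_+$ and all contraction rates equal to $\lambda_-$. Let $H$ be twice the height on $S^1$ plus the height on $S^{d-1}$. Then $H$ decreases along the flow. The fixed points, at levels $3,1,-1,-3$, are a source, saddles $p$ and $q$, and a sink.

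Both $W^u(p)$ and $W^s(q)$ are curves, and each meets both components of $\{H=0\}$ once. Modify the flow near one component, by an isotopy of that level, so that a branch of $W^u(p)$ coincides with a branch of $W^s(q)$. Around this connection choose coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$, with $y$ small, in which the connection is $\{y=0\}$ and the flow translates $t$.

Let $f$ be the time-one map, altered in these coordinates to
$$f(t,y)=\big(t+1,\ y+\epsilon\,\zeta(y)\beta(t)\sigma(t)\big).\tag{5}$$
Here $\zeta$ is a cutoff equal to $1$ near $0$, $\beta$ is a compactly supported bump with $\sum_k\beta(t+k)=1$, and $\sigma$ is smooth and $1$-periodic. For small $\epsilon>0$, $f$ is a diffeomorphism that strictly decreases $H$ off the fixed points. For large $t$,
$$W^s(q)=\{y=0\},\qquad W^u(p)=\{y=\epsilon\sigma(t)\}.$$

**Lemma III.1.** *Let $d=2$ and $\sigma(t)=1-\cos2\pi t$. Then $\chi_\pm=\lambda_\pm$ and $\tau_M=e^{-\gamma(\chi_+,\chi_-)M+o(M)}$. Thus Theorem II.2(a) is sharp for every pair of positive exponents.*

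*Proof.* Since $H$ decreases, each orbit spends a uniformly bounded number of steps outside the four regions where $f$ is linear. Hence $\chi_\pm=\lambda_\pm$. The tangency is quadratic, so both parts of Theorem II.2 apply. ∎

**Lemma III.2.** *Let $d=3$, $\lambda_\pm=\log2$ and $\sigma(t)=(\sin2\pi t,\,1-\cos2\pi t)$. Then $f$ has robust reach but is not structurally stable. On $\mathbb T^2\times\mathcal A$, there is a nonempty open set of maps with both properties.*

*Proof.* The curves $W^u(p)$ and $W^s(q)$ meet along exactly one orbit, with distinct tangent lines. Condition (2) fails there, since $1+1<3$. Let $Z$ consist of this orbit together with $p$ and $q$.

Along the orbit choose three independent tangent orbits: one tangent to $W^u(p)$, one tangent to $W^s(q)$, and any third. The linear forms of $f$ at $p$ and $q$ show that their lengths are comparable to $2^n$, $2^{-n}$ and $2^{|n|}$, and that their directions are uniformly independent. Therefore, for all unit vectors $u$ over $Z$ and all $m\ge0$,
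$$c\,2^m\le\max_\pm|Df^{\pm m}u|\le C\,2^m.$$
Fix a large $m$. For all $\psi$ near $f$ and all unit vectors $u$ based near $Z$,
$$1.9^m<\max_\pm|D\psi^{\pm m}u|<2.1^m.\tag{6}$$

Choose small neighborhoods $U_+$ of the source and $U_-$ of the sink that $\psi^{-1}$ and $\psi$, respectively, contract into themselves. In any window, the times spent outside $U_+\cup U_-$ form an interval $J$. Let $k(n)$ be the distance from $n\in J$ to the nearer end of $J$, and put $k(n)=0$ off $J$. The maximal $f$-invariant set outside $U_+\cup U_-$ is $Z$. By compactness, (6) applies at $x_n$ whenever $k(n)$ exceeds a fixed constant.

Let $v$ be a tangent orbit with $\|v\|=1$. Once (6) makes $v$ grow in one time direction, it forces growth in that same direction at the next block. Hence
$$|v_n|\le C\,1.9^{-k(n)}.$$
An error $u$ at the single time $n$ can be corrected by propagating it toward the nearer end of $J$. Beyond that end it decays geometrically, or the window stops. Off $J$, propagate backward in $U_+$ and forward in $U_-$. In all cases the cost is at most $C\,2.1^{k(n)}|u|$. So, if $|e_n|\le|v_n|^2$,
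$$\|e\|_*\le C\sum_{n\notin J}|v_n|^2+C\sum_{k\ge0}(2.1/1.9^2)^k\le C.$$
By (3), $f$ has robust reach.

Now let $\hat f=R\times f$, where $R$ is a hyperbolic automorphism of $\mathbb T^2$ whose expansion exceeds both $2$ and $\max\|Df^{\pm1}\|$. Nearby maps have an invariant splitting $E^{ss}\oplus E^c\oplus E^{uu}$ close to the product splitting. Errors in $E^{ss}$ and $E^{uu}$ have bounded cost. Near $\mathbb T^2\times Z$, the lower bound in (6) holds for all vectors, and the upper bound holds on $E^c$. The contraction over $\mathbb T^2\times U_\pm$ also holds on $E^c$. The same argument therefore shows that $\hat f$ has robust reach.

Perturb $\hat f$ by adding $\mu\,\zeta(y)\beta_0(t)(0,\sin2\pi\vartheta_1)$ to the $y$-component of (5). Here $\vartheta\in\mathbb T^2$, $\mu>0$ is small, and $\beta_0$ is supported in $(-\frac12,\frac12)$ and equals $1$ near $0$. An orbit in $W^u(\mathbb T^2\times\{p\})$ that passes through $(\vartheta,t)$, with $t$ near $0$, leaves the perturbed region with
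$$y=\epsilon\sigma(t)+(0,\mu\sin2\pi\vartheta_1).$$
This vanishes at $t=\vartheta_1=0$, with invertible derivative in $(t,\vartheta_1)$. Thus the three-manifolds $W^u(\mathbb T^2\times\{p\})$ and $W^s(\mathbb T^2\times\{q\})$ have a transverse intersection.

Under further small perturbations the two tori persist as hyperbolic sets. Compact pieces of their unstable and stable sets have parametrizations that vary continuously in the $C^0$ topology. By Brouwer degree, these sets still meet. At an intersection point, $B^+$ and $B^-$ each have dimension $2$, so (2) fails in dimension $5$. ∎

## IV. Conclusion

For generic surface maps and generic symplectic maps, the reach of the trajectory manifold stays bounded below precisely under classical hyperbolicity conditions. In every dimension, its exponential rate of decay is at most half the harmonic mean of the two maximal Lyapunov exponents, and this bound is sharp.

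We have not found a dynamical characterization for general maps with $d\ge3$. There, Theorem II.3 gives a first-order criterion, and Lemma III.2 shows that robust reach is weaker than structural stability. Whether it generically implies Axiom A remains open.

## Appendix

We use Federer's formula [12, Thm. 4.18]:
$$\frac1{\tau_M}=\sup_{X\ne Y\in\mathcal A_M}\frac{2\operatorname{dist}(Y-X,\,T_X\mathcal A_M)}{\|Y-X\|^2}.\tag{7}$$
In particular, the second fundamental form $\mathrm{II}_M$ of $\mathcal A_M$ has norm at most $1/\tau_M$. We also use a theorem of Selgrade [13] (see also [14], [15]).

**(S)** *Let $\Lambda$ be compact and invariant, with $f|_\Lambda$ chain recurrent. If no nonzero tangent vector of $\mathcal A$ based in $\Lambda$ has a bounded orbit on $\mathbb Z$, then $\Lambda$ is hyperbolic.*

An *adjoint orbit* is a sequence with $\xi_n=A_n^T\xi_{n+1}$. Its inner product with a tangent orbit is independent of $n$.

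### A. Proof of Theorem II.3

*Curvature.* Take a $C^2$ curve through $x$ with velocity $v_0$, and let $w_n$ be the tangential acceleration of its image under $f^n$. The chain rule gives $Lw=b_f(v)$, where
$$b_f(v)_n=\nabla Df(v_{n-1},v_{n-1}),\qquad |b_f(v)_n|\le C|v_n|^2.$$
Projecting the full acceleration orthogonally to $V$ yields
$$\|\mathrm{II}_M(v,v)\|^2=\|b_f(v)\|_*^2+\sum_n|\mathrm{II}_1(v_n,v_n)|^2.\tag{8}$$
Hence $\|\mathrm{II}_M\|\le C(1+\kappa_M)$, and
$$\|b_f(v)\|_*\le\|v\|^2/\tau_M(f).\tag{9}$$

*Proof of (3).* Reach can be limited by curvature or by a bottleneck [16]. We exclude narrow bottlenecks by induction on the window length.

Let $1/\rho=C(1+\max_{m\le M}\kappa_m)$, with $C$ large enough that $\|\mathrm{II}_m\|\le1/\rho$ for $m\le M$. A unit-speed geodesic $\Gamma$ of $\mathcal A_m$ then satisfies
$$\|\Gamma(s)-\Gamma(0)-s\Gamma'(0)\|\le s^2/(2\rho).\tag{10}$$
Fix $x\ne y$. Let $\Delta_m$ and $\ell_m$ be the Euclidean and intrinsic distances between $\widetilde g_m(x)$ and $\widetilde g_m(y)$. By (10), $\ell_m\le\rho$ implies $\ell_m\le2\Delta_m$. Enlarging $C$, we may also assume that $\Delta_1\le\rho$ implies $\ell_1\le2\Delta_1$. With $K=(1+\max\|Df\|^2)^{1/2}$, we have $\ell_{m+1}\le K\ell_m$ and $\Delta_m\le\Delta_M$.

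Suppose $\Delta_M\le\rho/(2K)$. If $\ell_m\le2\Delta_m$ and $m<M$, then $\ell_{m+1}\le\rho$, so $\ell_{m+1}\le2\Delta_{m+1}$. By induction $\ell_M\le2\Delta_M$, and (10) bounds the quotient in (7) by $4/\rho$. If instead $\Delta_M>\rho/(2K)$, the quotient is at most $2/\Delta_M\le4K/\rho$. All constants are locally uniform in $f$.

*Proof of (4).* Choose neighborhoods $\mathcal U'\subset\mathcal U$ of $f$ and $\mathcal V$ of the identity with $\mathcal V\circ\mathcal U'\subset\mathcal U$. Fix a finite atlas with bounded derivatives, using Darboux charts in the symplectic case.

Let $\psi\in\mathcal U'$, and suppose first that its orbit points $x_0,\dots,x_{M-1}$ are distinct. Take $v,e$ as in the definition of $\kappa_M(\psi)$. For each $n\ge1$, center a chart at $x_n$. Since $|e_n|\le|v_n|^2$, there is a homogeneous quadratic vector field $Q_n$ with $2Q_n(v_n)=e_n$ and uniformly bounded coefficients. In the symplectic case it can be chosen Hamiltonian, because the cubic
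$$\langle a,z\rangle\langle u,z\rangle^2-\tfrac23\langle a,u\rangle\langle u,z\rangle^3$$
has the prescribed gradient $a$ at the unit vector $z=u$.

Cut off each $Q_n$, or its Hamiltonian, with a fixed bump function rescaled to a radius at which the supports are disjoint. By homogeneity, the sum of these fields has $C^2$ norm bounded independently of the radius and of $M,x,v,e$. Its time-$\epsilon$ map $\Theta$ therefore lies in $\mathcal V$, for an $\epsilon>0$ independent of these data.

Near $x_n$ we have $\Theta(z)=z+\epsilon Q_n(z)+O(|z|^3)$. Thus $\Theta\circ\psi$ has the same orbit segment and the same $L$ as $\psi$, while
$$b_{\Theta\circ\psi}(v)=b_\psi(v)+\epsilon e.$$
Applying (9) to both maps gives
$$\epsilon\|e\|_*\le2\sup_{\mathcal U}1/\tau_M.\tag{11}$$

The points fail to be distinct only if $x$ has least period $k<M$. An arbitrarily small push supported near $x$, Hamiltonian if required, then makes $x_j\ne x$ for $1\le j\le k$. After at most $M$ such pushes the points are distinct. For fixed $x$ and $M$, the supremum of $\|e\|_*$ over admissible $v,e$ is continuous in the map. So (11) passes to the limit and holds for $f$ at every $x$. ∎

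### B. Proof of Theorem II.1(a)

A bounded adjoint orbit is orthogonal to $B^+$ and $B^-$, so it vanishes by (2). By compactness, there is $m$ such that every nonzero adjoint orbit satisfies
$$\max_{|k|\le m}|\xi_{n+k}|>2|\xi_n|.$$
This remains true for all nearby maps.

The minimal solution of $Lw=e$ is orthogonal to $V$, so $w=L^*\eta$. After extending both sequences by zero, this reads $w_n=\eta_n-A_n^T\eta_{n+1}$ for all $n\in\mathbb Z$. Choose $n$ maximizing $|\eta_n|$, and let $\xi$ be the adjoint orbit with $\xi_n=\eta_n$. Then $|\xi_{n+k}-\eta_{n+k}|\le C\|w\|$ for $|k|\le m$. Hence $2|\eta_n|\le|\eta_n|+C\|w\|$, and
$$\|w\|^2=\langle\eta,e\rangle\le C\|w\|\sum_j|e_j|.$$
Admissible errors have $\sum_j|e_j|\le1$. So $\kappa_M\le C$ on a neighborhood of $f$, and (3) gives robust reach.

For the upper bound, take a hyperbolic periodic orbit, which exists by Axiom A. A stable or unstable vector on it gives, in every window, a tangent orbit with $\|v\|=1$ and $|v_n|\ge c$ for some $n$. Follow a geodesic of $\mathcal A_M$ with initial velocity $v$. The $n$th block of (10), with $\rho=\tau_M$, gives $cs-s^2/(2\tau_M)\le\operatorname{diam}\mathcal A$. Taking $s=c\tau_M$ shows that $\tau_M\le2c^{-2}\operatorname{diam}\mathcal A$. ∎

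### C. Proof of Theorem II.1(b)

Let $f$ have robust reach. Then $\tau=\inf_M\tau_M>0$, and $\kappa=\sup_M\kappa_M<\infty$ by (4). Let $E^\pm(x)\subset B^\pm(x)$ be the space of vectors whose forward, respectively backward, orbit is square-summable.

*Step 1: bounded tangent orbits are square-summable.* Take a tangent orbit on a window, with $\|v\|=1$, and let $a=\max_n|v_n|$. Put $t_n=\sum_{k\le n}|v_k|^2$. Since $\dim V=d$, there is a nonzero polynomial $P$ of degree at most $d$ such that
$$w_n=P(t_n)v_n$$
is orthogonal to $V$. Normalize it by $\int_0^1P^2=1$. Then $|P|,|P'|\le C_d$ on $[0,1]$, and
$$|(Lw)_n|=|P(t_n)-P(t_{n-1})|\,|v_n|\le C_d\,a\,|v_n|^2.$$
Hence $\|w\|=\|Lw\|_*\le C_d\,a\kappa$. On the other hand, $\|w\|^2$ is a Riemann sum for $\int_0^1P^2$ with mesh $a^2$, so $\|w\|^2\ge1-2C_d^2a^2$. It follows that $a\ge c$.

Thus $\|v\|\le C\max_n|v_n|$ for every tangent orbit on every window, which proves the claim. In particular, all periodic points are hyperbolic, since a multiplier of modulus one gives a tangent orbit bounded above and below.

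*Step 2: if $x$ carries a nonzero bounded tangent orbit $v$, then $E^+(x)+E^-(x)=T_x\mathcal A$.* Given $u\in T_x\mathcal A$, let $e$ equal $u$ at time $0$ and vanish elsewhere. On every window $[-m,m]$, the equation $Lw=e$ has a solution with
$$\|w\|\le\kappa\,|u|\,|v_0|^{-2}\sum_{n\in\mathbb Z}|v_n|^2.$$
The right side is finite by Step 1. A subsequential limit is a square-summable solution on $\mathbb Z$. Then $u=w_0-A_{-1}w_{-1}$, with $w_0\in E^+(x)$ and $A_{-1}w_{-1}\in E^-(x)$.

*Step 3: such a point $x$ is wandering.* This step is in the spirit of the Denjoy–Schwartz argument [17], with the reach controlling distortion.

The spaces $E^\pm(x)$ span $T_x\mathcal A$, and both contain $v_0$. Since $d\le2$, one of them is all of $T_x\mathcal A$. Replacing $f$ by $f^{-1}$ changes neither the reach nor the hyperbolicity of periodic points, so we may assume it is $E^+(x)$. Then
$$S^2=\sum_{n\ge0}\|Df^n(x)\|^2<\infty.$$

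Let $\Delta(y)=\|\widetilde g_M(y)-\widetilde g_M(x)\|$. By (7), some tangent orbit $z$ lies within $\Delta^2/(2\tau)$ of this chord. We have $|z_0|\le|y-x|+\Delta^2/(2\tau)$ and $\|z\|\le S|z_0|$. Therefore
$$\Delta\le S|y-x|+(S+1)\Delta^2/(2\tau).$$
Let $U$ be a connected neighborhood of $x$ on which $2S|y-x|<\tau/(S+1)$. On $U$, the continuous function $\Delta$ cannot equal $\tau/(S+1)$, so it stays below that value. This holds for every $M$. Hence $|f^n(y)-x_n|\to0$ for all $y\in U$.

Suppose $x$ is nonwandering. Then some $y$ and $f^k(y)$, with $k\ge1$, both lie in $U$, so $|x_{n+k}-x_n|\to0$. The limit set $\omega(x)$ consists of fixed points of $f^k$. These are finitely many by Step 1, so $\omega(x)$ is one hyperbolic periodic orbit. It attracts the open set $U$, so it is a sink. A nonwandering point in the basin of a sink belongs to the sink. But a sink carries no nonzero tangent orbit bounded on $\mathbb Z$, a contradiction.

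*Step 4: condition (2) holds.* Fix any $x$. The set $\omega(x)$ is internally chain transitive and consists of nonwandering points. By Step 3 and (S), it is hyperbolic. Its invariant cone fields extend to a neighborhood containing the tail of the orbit of $x$. So $\dim E^+(x)$ equals the stable dimension of $\omega(x)$.

If this dimension is zero, then $f^{-1}$ contracts near $\omega(x)$ in an adapted metric. The distance from $x_n$ to $\omega(x)$ is then eventually nondecreasing, and it tends to zero. Hence $x\in\omega(x)$ and $E^-(x)=T_x\mathcal A$. Symmetrically, $E^-(x)=0$ implies $E^+(x)=T_x\mathcal A$.

Suppose both spaces are nonzero. If they meet only in $0$, they span because $d\le2$. Otherwise they span by Step 2. So (2) holds in every case, and $f$ is structurally stable.

*Genericity.* For fixed $x\ne y$, the quotient in (7) is continuous in $f$. Hence the sets
$$\mathcal B_{k,\alpha}=\{f:\tau_M(f)\ge M^{-\alpha}/k\text{ for all }M\}$$
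are closed, and their boundaries are nowhere dense. A generic $f$ avoids these boundaries for all positive integers $k$ and rational $\alpha$. If such an $f$ has $\inf_M\tau_M>0$, it is interior to some $\mathcal B_{k,0}$, so it has robust reach. Together with (a), this proves the equivalence. ∎

### D. Proof of Theorem II.1(c)

Apply the preceding genericity argument within the symplectic maps. If a generic $f$ has $\liminf_M M^\alpha\tau_M>0$ for some $\alpha<1/2$, then (4) gives $\kappa_M(f)=o(\sqrt M)$. We show that this forces $f$ to be Anosov.

Suppose it is not. By Poincaré recurrence, $f$ is chain recurrent, so (S) provides a nonzero bounded tangent orbit $v$. Put $S_m^2=\sum_{|n|<m}|v_n|^2$. Since $S_m=O(\sqrt m)$, we have $S_{2m}\le2S_m$ for infinitely many $m$.

Fix such an $m$ and use the window $|n|<2m$. Let $\Omega$ be the symplectic form. Choose admissible errors with
$$|e_n|=|v_n|^2/S_{2m}^2,\qquad \Omega(v_n,e_n)\ge c|v_n|^3/S_{2m}^2.$$
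Let $Lw=e$ and $s_n=\Omega(v_n,w_n)$. Invariance of $\Omega$ gives $s_n-s_{n-1}=\Omega(v_n,e_n)$. For $m\le k<2m$, Hölder's inequality then yields
$$s_k-s_{-k}\ge cS_{2m}^{-2}\sum_{|n|<m}|v_n|^3\ge c\,m^{-1/2}S_m^3/S_{2m}^2.$$
Sum over these $m$ values of $k$, and use $\sum_n|s_n|\le CS_{2m}\|w\|$. We obtain
$$\|w\|\ge c\sqrt m\,(S_m/S_{2m})^3\ge c\sqrt m.$$
Thus $\kappa_{4m-1}\ge c\sqrt m$ for infinitely many $m$, a contradiction. ∎

### E. Proof of Theorem II.2

(a) Use the window $[0,M-1]$. A unit error $u$ at time $n$ is corrected by $w_k=Df^{k-n}u$ for $k\ge n$, with $w_k=0$ otherwise. It is also corrected by $w_k=-Df^{k-n}u$ for $k<n$, with $w_k=0$ otherwise. Uniformly in $x$ and $n$, its cost is therefore at most
$$\exp\big(\min\{\chi_+(M-n),\,\chi_-n\}+o(M)\big)\le e^{\gamma(\chi_+,\chi_-)M+o(M)}.$$
Admissible errors have $\sum_n|e_n|\le1$, so the same bound holds for $\kappa_M$. Now apply (3).

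(b) Let $x$ be the point of tangency, $v_0$ the common unit tangent and $\xi_0$ a unit normal to it in $T_x\mathcal A$. Extend them to a tangent orbit $v$ and an adjoint orbit $\xi$. The orbit $v$ is square-summable on $\mathbb Z$. Since $|\xi_n|=|v_n|/|\det Df^n(x)|$, we have
$$|\xi_k|=e^{-\lambda_+k+o(k)},\qquad|\xi_{-j}|=e^{-\lambda_-j+o(j)}\qquad(j,k\to\infty).$$

Parametrize $W^s(q)$ and $W^u(p)$ through $x$ with velocity $v_0$. Let $w^s_n$ and $w^u_n$ be the tangential accelerations of their images under $f^n$. Both sequences solve $Lw=b_f(v)$. The iterates of a $C^2$ contraction have bounded second derivatives. So $w^s_n$ is bounded for $n\ge0$, and $w^u_n$ is bounded for $n\le0$. That the tangency is quadratic means $\langle\xi_0,w^u_0-w^s_0\rangle\ne0$.

Let $w$ be any solution on $[-j,k]$. Since $w-w^s$ and $w-w^u$ are tangent orbits,
$$\langle\xi_0,w^u_0-w^s_0\rangle=\langle\xi_k,w_k-w^s_k\rangle-\langle\xi_{-j},w_{-j}-w^u_{-j}\rangle.$$
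Hence $c\le(|\xi_k|+|\xi_{-j}|)(\|w\|+C)$; compare [8, Lemma 4.1]. Choose $j+k=M-1$ with $\lambda_+k=\lambda_-j+O(1)$. Then $\|b_f(v)\|_*\ge e^{\gamma(\lambda_+,\lambda_-)M-o(M)}$, and (9) completes the proof. ∎

The non-transverse connection in Lemma III.2 follows the idea behind the quasi-Anosov example of Franks and Robinson [18].
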